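# An Algorithm for Long-horizon Capacitated Lot Sizing with General Production Costs and Nonconvex Piecewise Linear Holding Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study single-item lot sizing over $n$ periods with integer quantities, capacities at most $c$, arbitrary production costs, and piecewise linear holding costs that need not be convex, concave or continuous. The known dynamic programs for this model, including that of Shaw and Wagelmans, are quadratic in $n$ even for constant $c$. We give an $O(nrc^4\log^2 n)$ algorithm for the case in which the holding cost functions share $r$ breakpoints and there are no start-up costs. All cost coefficients may vary over time, and backlogging and arbitrary inventory bounds are allowed. For fixed $c$, the running time is nearly linear in the size of the input. If the breakpoints also vary over time, with $r$ per period on average, the algorithm takes $O(n^{3/2}r^{1/2}c^4\log n)$ time. Under the Strong Exponential Time Hypothesis, the factor $nr$ cannot be improved polynomially, even for unit capacities and a time-invariant holding cost function. Under the same hypothesis, the Shaw–Wagelmans bound for fixed-charge production costs cannot be improved polynomially when capacities may be as large as the total demand.

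**Key words:** Capacitated lot sizing, nonconvex holding costs, dynamic programming, (min,+)-convolution, conditional lower bounds.

## 1 Introduction

In the Capacitated Economic Lot Sizing Problem, known demands for one product must be met over $n$ periods at minimum production and holding cost, subject to a production limit in every period. Holding costs are often not convex. Opening a warehouse incurs a fixed charge (see Atamtürk and Küçükyavuz (2005)), storage is rented in tiers, and a shortage may trigger a fixed penalty. Such costs are piecewise linear, with breakpoints at a few physically meaningful inventory levels.

For the classical uncapacitated model, the $O(n^2)$ bound of Wagner and Whitin (1958) was reduced to $O(n\log n)$ by Federgruen and Tzur (1991), Wagelmans *et al.* (1992) and Aggarwal and Park (1993). The capacitated problem is NP-hard (Florian *et al.* (1980)). Polynomial cases arise under concavity assumptions when capacities are constant (Florian and Klein (1971)), or when production costs have a fixed number of common breakpoints (Koca *et al.* (2014), Papadopoulos (2026)).

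For general data, let $D$ be the total demand and $c$ the largest capacity. The dynamic program of Florian *et al.* takes $O(nDc)$ time. Chen *et al.* (1994) treat piecewise linear costs by storing the pieces of the value function, of which there can be $\Theta(D)$. Shaw and Wagelmans (1998) replace the factor $c$ by the average number $\bar q$ of pieces of the production cost functions, and obtain $O(nD\bar q)$ for general holding costs. Since $D$ grows with the horizon, all these methods are quadratic in $n$. We know of no earlier subquadratic bound for this model with nonconvex holding costs, even for bounded capacities.

The result of Shaw and Wagelmans suggests a question. The number of production levels can be replaced by the number of pieces of the production cost. Can the number of inventory levels likewise be replaced by the number of pieces of the holding cost?

We show that it can, at the price of a factor polynomial in $c$ and $\log n$. Without start-up costs, and with $r$ common breakpoints in the holding cost functions, we solve the problem in $O(nrc^4\log^2 n)$ time. For time-varying breakpoints the exponent of $n$ is $3/2$. These bounds improve on the earlier ones when the horizon is long compared with a power of $c$. We also give reductions indicating that the near-linear bound does not extend to large capacities, time-varying breakpoints or start-up costs.

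Fast algorithms for knapsack problems with small items search near a solution of the convex relaxation (Eisenbrand and Weismantel (2020), Polak *et al.* (2021)). That approach fails here. If only an empty or a full warehouse is cheap, the relaxation may keep it half full. We therefore carry *all* inventory levels through many periods at once. This requires the (min,+)-convolution of an arbitrary sequence with many sequences of length at most $c+1$.

For all-or-nothing production, this convolution can be computed by grouping equal sizes (Kellerer and Pferschy (2004), Axiotis and Tzamos (2019)). For general short sequences, the closest work is that of Zhou (2026). It needs $O(c^2)$ time per entry if *both* operands decompose into short sequences, but $e^{c(1+o(1))}$ time per entry if one operand is arbitrary. Our main technical result reduces this exponential dependence to $O(c^3)$, apart from a logarithmic factor. Unlike Zhou, we need the short sequences to be given, as they are in lot sizing. The surrounding recursion, which convolves away from boundaries and halves the time span near them, is adapted from the linear stencil algorithms of Ahmad *et al.* (2021); see also Gregory (2026).

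Section 2 states the model. Section 3 develops the algorithm for common breakpoints. Section 4 treats inventory bounds, concave production costs, time-varying breakpoints and start-up costs. Section 5 contains the lower bounds, and Section 6 concludes.

## 2 Problem Description

Let $d_t\ge 0$ be the integer demand of period $t$. Put $D_t=d_1+\dots+d_t$ and $D=D_n$. The problem is

$$
(CELS)\qquad
\begin{aligned}
\min\quad & \sum_{t=1}^n \big(p_t(x_t)+h_t(s_t)\big)\\
\text{s.t.}\quad & s_t=s_{t-1}+x_t-d_t, && t=1,\dots,n,\\
& x_t\in\{0,1,\dots,c\}, && t=1,\dots,n,\\
& s_0=s_n=0.
\end{aligned}
$$

Costs take values in $\mathbb R\cup\{+\infty\}$. The functions $p_t$ are arbitrary, and a capacity $c_t\le c$ is expressed by $p_t(x)=+\infty$ for $x>c_t$. Negative inventory represents backlogging. We assume that $n\ge2$ and $c\ge1$. We also assume that $D\le nc$ and that every $p_t$ has a finite value, since otherwise the problem is infeasible.

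A set of integers is a set of *breakpoints* of $h_t$ if $h_t$ is affine, or identically $+\infty$, on every interval of integers that avoids the set. The values at the breakpoints are unrestricted. Each $h_t$ is given by the sorted list of its breakpoints and pieces.

In the *basic model*, one set of $r\ge1$ breakpoints serves for all periods. Slopes and jumps may differ between periods, so the input can contain $\Theta(nr)$ numbers. Only inventory levels in $[-nc,nc]$ are feasible, so we may assume $r=O(nc)$. Arithmetic operations and comparisons take unit time.

## 3 The Dynamic Programming Procedure for the Basic Model

We first show that, away from the breakpoints, many steps of the usual recursion amount to one convolution. We then show how to compute this convolution, and finally bound the work caused by the breakpoints.

### 3.1 The Recursion Formulas

We use cumulative production $X_t=x_1+\dots+x_t$ as the state, and write $H_t(X)=h_t(X-D_t)$. Let $F_t(X)$ be the minimum cost of periods $1,\dots,t$ subject to $X_t=X$. Then $F_0(0)=0$, all other values of $F_0$ are $+\infty$, and

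$$F_t(X)=H_t(X)+\min_{0\le x\le c}\{p_t(x)+F_{t-1}(X-x)\}.\tag{1}$$

The optimal cost is $F_n(D)$. By appending periods without production, demand or cost, we make $n$ a power of two.

A *stage* is a set of periods $I=\{i+1,\dots,j\}$ whose length $m=j-i$ is a power of two that divides $i$. For stages of length $m$ we divide the states into *blocks*

$$J_k=\{kmc,\dots,(k+1)mc-1\}.$$

A *cell* is a pair $(I,k)$ with $0\le k<2n/m$, and its *base* is $J_{k-1}\cup J_k$. If $X_j\in J_k$, then $X_i,\dots,X_j$ all lie in the base. The cell is *regular* if the base contains no breakpoint of any $H_t$ with $t\in I$.

Consider a regular cell. If some $H_t$, $t\in I$, is infinite on the base, then $F_j$ is infinite on $J_k$. Otherwise $H_t(X)=\theta_tX+\eta_t$ on the base. With $\Theta_t=\theta_t+\dots+\theta_j$, we have

$$\sum_{t\in I}H_t(X_t)=\Theta_{i+1}X_i+\sum_{t\in I}\Theta_tx_t+\sum_{t\in I}\eta_t .$$

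Define $\varphi_t(x)=p_t(x)+\Theta_tx$. For $a$ in the base, define $G(a)=F_i(a)+\Theta_{i+1}a+\sum_{t\in I}\eta_t$. Then, for $X\in J_k$,

$$F_j(X)=\min_a\{G(a)+K(X-a)\},\tag{2}$$

where

$$K(y)=\min\Big\{\sum_t\varphi_t(x_t)\ \Big|\ \sum_tx_t=y,\ x_t\in\{0,\dots,c\}\Big\}.\tag{3}$$

### 3.2 The Central Convolution Problem

After renumbering periods and states, evaluating (2) is an instance of the following problem.

*(CP)* Given $\varphi_1,\dots,\varphi_m$ on $\{0,\dots,c\}$ and an arbitrary function $G$ on $\{0,\dots,W-1\}$, where $W=O(mc)$, compute $\min_a\{G(a)+K(X-a)\}$ for every $X$, with $K$ as in (3).

If $K$ were convex, the matrix searching algorithm of Aggarwal *et al.* (1987) would solve *(CP)* in linear time. Replacing $K$ by its convex envelope can, however, move the minimizer $a$ arbitrarily far. For instance, if only even quantities can be produced, then only values of $a$ with the parity of $X$ can be used. We shall therefore solve the convex problem separately on every residue class of every modulus $w\le c$. Together, these solutions exclude all but $O(mc^4)$ pairs $(a,X)$.

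**The convex envelope.** Translate each $\varphi_t$ so that its smallest argument with a finite value is $0$. This only translates $K$. Let $\ell_t$ be its largest such argument, and let $N=\sum_t\ell_t\le mc$.

The lower convex envelope of $\varphi_t$ on $[0,\ell_t]$ consists of maximal linear *segments*. The points $0$, $\ell_t$ and the ends of the segments are its *vertices*. They are integers at which the envelope equals $\varphi_t$.

Sort the segments of all periods by nondecreasing slope, and lay them end to end on $[0,N]$. The segments of any one period appear in their natural order. For $u=1,\dots,N$, *unit* $u$ is the interval $[u-1,u]$. From its segment it inherits a slope $\sigma_u$, an *owner* (the period), and a *width* (the length of the segment). Each period owns at most $c$ units. Define

$$\bar K(y)=\sum_t\varphi_t(0)+\sigma_1+\dots+\sigma_y,\qquad 0\le y\le N.$$

This function is convex. Let $z_t(y)$ be the number of units $u\le y$ owned by $t$. Let $\nu_w(y,v)$ be the number of units $u$ of width $w$ with $y<u\le v$.

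The first lemma is the standard proximity argument of Eisenbrand and Weismantel (2020), in the form we need.

**Lemma 1** *If $K(y)<\infty$, then (3) has an optimal solution $x$ such that, for all but at most $2c$ periods, $x_t=z_t(y)$ and $x_t$ is a vertex.*

**Proof.** Let $y_0$ be the largest integer in $[0,y]$ that is not interior to a segment, and put $z_t=z_t(y_0)$. Then $0\le y-y_0<c$, and every $z_t$ is a vertex. Choose $\lambda$ at least as large as every slope before $y_0$ and at most as large as every slope after it. Then $z_t$ minimizes $\varphi_t(x)-\lambda x$ for each $t$.

Take an optimal $x$ that differs from $z$ in as few periods as possible. The nonzero differences $x_t-z_t$ lie in $[-c,c]$ and sum to $y-y_0$. Order them as follows. When the running sum is at most $0$ and differences remain, take a positive one; it exists because the total is nonnegative. When the running sum is positive, take a negative difference if there is one. If there is none, the sum increases monotonically to $y-y_0$. Thus all running sums lie in $\{-c+1,\dots,c\}$.

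If there were $2c$ or more nonzero differences, two running sums, counting the empty one, would coincide. A nonempty set of differences would then sum to zero. Resetting these $x_t$ to $z_t$ would preserve total production and, by the choice of $\lambda$, would not increase the cost. This contradicts the choice of $x$. So $x$ differs from $z$ in at most $2c-1$ periods. Finally, $z(y)$ differs from $z$ in at most one period. $\square$

Lemma 1 gives a way to tabulate $K$, similar to the two-sided algorithm of Zhou (2026). Split the periods into two halves and compute their functions $K'$ and $K''$ recursively. In $K(y)=\min_{y'}\{K'(y')+K''(y-y')\}$, it suffices to try the values $y'$ within $2c^2$ of the sum of $z_t(y)$ over the first half. Including the merging of the segment lists, this takes $O(mc^3\log 2m)$ time.

The next lemma bounds increments of $K$ by increments of $\bar K$ at a shifted position. There is no error term in the cost. Put $R=6c^2$.

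**Lemma 2** *Let $K(y)<\infty$, $0\le v\le N$ and $1\le w\le c$. Let $e\ge R$ be a multiple of $w$.*

*(a) If $\nu_w(y,v)\ge R$ and $v+e\le N$, then $K(y+e)-K(y)\le\bar K(v+e)-\bar K(v)$.*

*(b) If $\nu_w(v,y)\ge R$ and $v-e\ge 0$, then $K(y-e)-K(y)\le\bar K(v-e)-\bar K(v)$.*

**Proof.** (a) Take $x$ as in Lemma 1, and call $t$ *free* if $x_t=z_t(y)$ and $x_t$ is a vertex. No segment of a free period has $y$ in its interior. Its segments inside $[y,v+e]$ are therefore consecutive segments of its envelope, starting at $x_t$. Let $\delta_t$ be their total length.

We may *raise* $x_t$ through any initial run of these segments. This leads to another vertex, so the cost increases by exactly the sum of the slopes of the units traversed. Suppose that free periods can be raised by exactly $e$ in total. The cost then increases by the sum of $e$ of the numbers $\sigma_{y+1},\dots,\sigma_{v+e}$, with distinct indices. This sum is at most

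$$\sigma_{v+1}+\dots+\sigma_{v+e}=\bar K(v+e)-\bar K(v),$$

as required. It remains to reach the total $e$ exactly.

The interval $[y,v+e]$ contains at least $R+e$ units. At most $2c^2$ of them belong to periods that are not free, and fewer than $c$ belong to a segment that extends beyond $v+e$. Hence

$$\sum_{t\text{ free}}\delta_t\ \ge\ e+3c^2.\tag{4}$$

At least $R/c=6c$ periods own a unit of width $w$ in $[y,v]$, and at least $4c$ of them are free. Choose $2c$ of these free periods as a *reserve*. Since $e\ge c$, each reserve period has a segment of length $w$ inside $[y,v+e]$. So there is a number $\pi_t\in\{0,\dots,c\}$ such that $x_t$ can be raised by either $\pi_t$ or $\pi_t+w$.

Among any $w$ integers, some nonempty subset has a sum divisible by $w$. Consequently, any list of integers splits into *groups* of at most $w$ members, each with sum divisible by $w$, and a remainder of fewer than $w$ members. We use this fact twice.

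First apply it to the numbers $\pi_t$ of the reserve. The union $Q$ of the groups contains more than $c$ periods. Raise each $t\in Q$ by $\pi_t$. The total so far is a multiple of $w$ and is at most $2c^2\le e$.

Next apply it to the numbers $\delta_t$ of the free periods outside the reserve. The reserve contributes at most $2c^2$ to (4), and the remainder at most $c^2$. The groups therefore have total at least $e$. Each group has a sum that is divisible by $w$ and at most $wc$. Raise the groups one at a time, each member by its $\delta_t$, and stop before the total would exceed $e$.

The amount still missing is a multiple of $w$ and is less than $wc$. It is supplied by raising fewer than $c$ periods of $Q$ by a further $w$ each.

(b) Replace each $\varphi_t(x)$ by $\varphi_t(\ell_t-x)$ and reverse the list of segments. This replaces $K(y)$ by $K(N-y)$ and $\bar K(y)$ by $\bar K(N-y)$. Now apply (a) to $N-y$ and $N-v$. $\square$

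**Screening by residue classes.** Call $a$ a *source* if $G(a)<\infty$. If there are no sources, *(CP)* is trivial. Otherwise choose $\Gamma$ larger than $\sum_u|\sigma_u|$ plus the largest difference between finite values of $G$. Extend $\bar K$ to all integers, with slope $-\Gamma$ to the left of $0$ and slope $\Gamma$ to the right of $N$. The extension is convex, and for all sources $a,a'$,

$$G(a')+\bar K(v')>G(a)+\bar K(v)\qquad\text{if } v\in[0,N],\ v'\notin[0,N].\tag{5}$$

For $1\le w\le c$, a source $a$, and $0\le X<W+N$, define

$$\mu_w(a,X)=\text{the smallest source }a'\equiv a\ (\mathrm{mod}\ w)\text{ that minimizes }G(a')+\bar K(X-a').$$

This depends on $a$ only through its residue class. Since $\bar K$ is convex, the matrix with entries $G(a')+\bar K(X-a')$ is Monge. Hence $\mu_w(a,X)$ is nondecreasing in $X$, and matrix searching finds all its values for one class in $O(mc)$ time. There are $O(c^2)$ classes.

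Call $v\in\{0,\dots,N\}$ *low* for $(a,w)$ if $\mu_w(a,a+v)\le a-R$, and *high* if $\mu_w(a,a+v)\ge a+R$. Let $\alpha_w(a)$ be the largest low value, or $0$ if there is none. Let $\beta_w(a)$ be the smallest high value, or $N$ if there is none. By monotonicity, $\alpha_w(a)\le\beta_w(a)$.

We say that $y\in\{0,\dots,N\}$ is *admissible* for $a$ if

$$\nu_w(y,\alpha_w(a))<R\quad\text{and}\quad\nu_w(\beta_w(a),y)<R\qquad\text{for all }w=1,\dots,c.\tag{6}$$

**Lemma 3** *Suppose that $\min_a\{G(a)+K(X-a)\}$ is finite, and let $a$ be the smallest source attaining it. Then $y=X-a$ is admissible for $a$.*

**Proof.** Suppose that $\nu_w(y,v)\ge R$ for $v=\alpha_w(a)$. Then $v>0$, so $v$ is low. Thus $\mu_w(a,a+v)=a-e$, where $e\ge R$ is a multiple of $w$, and

$$G(a-e)+\bar K(v+e)\le G(a)+\bar K(v).$$

By (5), $v+e\le N$. Lemma 2(a) now gives $G(a-e)+K(y+e)\le G(a)+K(y)$. This contradicts the choice of $a$ as the smallest minimizer.

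Suppose instead that $\nu_w(v,y)\ge R$ for $v=\beta_w(a)$. Then $v<N$, so $v$ is high, and $\mu_w(a,a+v)=a+e$ for a multiple $e\ge R$ of $w$. Since $\mu_w$ selects the smallest minimizer,

$$G(a+e)+\bar K(v-e)<G(a)+\bar K(v).$$

By (5), $v-e\ge0$. Lemma 2(b) gives $G(a+e)+K(y-e)<G(a)+K(y)$, which contradicts the optimality of $a$. $\square$

**Lemma 4** *The admissible values for each source form an interval, possibly empty. The total number of admissible pairs $(a,y)$ is $O(mc^4)$.*

**Proof.** For each $w$, the first condition in (6) is a lower bound on $y$ and the second is an upper bound. This proves the first claim.

Let $[L,U]$ be a nonempty admissible interval for $a$, and consider its units $u$ of width $w$. Fewer than $R$ of them satisfy $u\le\alpha_w(a)$, because $L$ is admissible. Fewer than $R$ satisfy $u>\beta_w(a)$, because $U$ is admissible. Every unit has some width, so

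$$U-L\le\sum_{w=1}^c\big(2R+\beta_w(a)-\alpha_w(a)\big).$$

A value strictly between $\alpha_w(a)$ and $\beta_w(a)$ is neither low nor high. Therefore

$$\beta_w(a)-\alpha_w(a)\le1+\big|\{X: |\mu_w(a,X)-a|<R\}\big|.$$

Fix $w$ and $X$. In each residue class, at most $2R/w+1$ sources lie within distance $R$ of the minimizer of that class. Over all $w$ classes, this gives at most $2R+w\le3R$ sources. Hence the number of admissible pairs is at most

$$W+cW(2R+1)+3cR(W+N)=O(mc^4).\qquad\square$$

We can now prove our main technical result.

**Theorem 1** *Problem (CP) can be solved in $O(mc^4+mc^3\log m)$ time.*

**Proof.** Tabulate $K$ as described after Lemma 1, and compute all functions $\mu_w$ in $O(mc^3)$ time. By monotonicity, one scan per residue class yields all $\alpha_w(a)$ and $\beta_w(a)$ within the same time.

For each $w$, store the positions of the units of width $w$ and their prefix counts. Each condition in (6) can then be converted into a bound on $y$ in constant time. This gives all admissible intervals in $O(mc^2)$ further time.

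Finally, offer $G(a)+K(y)$ as a candidate value for $X=a+y$, for every admissible pair $(a,y)$. By Lemma 3, the best candidate is the required minimum, with $+\infty$ if there is none. By Lemma 4, this step takes $O(mc^4)$ time. $\square$

### 3.3 The Complete Algorithm

The procedure below receives a stage $I=\{i+1,\dots,j\}$ and a sorted set $S$ of block indices. It also receives $F_i$ on the bases of the cells $(I,k)$, $k\in S$. It returns $F_j$ on the blocks $J_k$, $k\in S$. Negative indices are dropped, since $F_t(X)=+\infty$ for $X<0$.

```
Procedure Advance(I, S)
  if I is a single period then
      evaluate (1) on J_k for every k in S
  else
      for every k in S such that (I,k) is regular
          evaluate (2) on J_k using Theorem 1
      S' = { k in S : (I,k) is not regular }
      if S' is not empty then
          Advance(first half of I,  { 2k-1, 2k, 2k+1 : k in S' })
          Advance(second half of I, { 2k, 2k+1 : k in S' })
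```

The algorithm is the call Advance$(\{1,\dots,n\},\{\lfloor D/(nc)\rfloor\})$.

The blocks in the recursive calls are half as long. For $k\in S'$, the first call needs $F_i$ on the half-blocks $2k-2,\dots,2k+1$, which form the base of $(I,k)$. The second call needs the values at the middle of $I$ on the half-blocks $2k-1,2k,2k+1$, which the first call returns. The second call returns $F_j$ on $J_k$. Correctness follows by induction.

For one cell of length $m$, binary search tests regularity and finds the relevant affine pieces in $O(m\log(nc))$ time. By Theorem 1, the work for the cell, excluding recursive calls, is $O(mc^4\log n)$.

It remains to count the cells. A breakpoint $b$ of $h_t$ becomes the breakpoint $b+D_t$ of $H_t$. We therefore have the following property.

*(M)* The breakpoints of $H_1,\dots,H_n$ lie on $r$ sequences that are nondecreasing in $t$.

Fix $m$ and follow one such sequence, recording its current stage and block. Neither index ever decreases. There are $n/m$ stages and $2n/m+1$ relevant blocks, so at most $4n/m$ pairs occur. Each pair makes at most two cells irregular. Thus at most $8rn/m$ cells of length $m$ are irregular.

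Each irregular cell generates at most five cells of half its length. Hence $O(rn/m)$ cells of length $m$ are processed, at a total cost of $O(nrc^4\log n)$. There are $O(\log n)$ lengths. An optimal plan is recovered by storing the minimizers in (1), in (2), and in the tabulation of $K$. This proves the main result.

**Theorem 2** *If the holding cost functions share $r$ breakpoints, then (CELS) with arbitrary production costs can be solved in $O(nrc^4\log^2n)$ time.*

## 4 Extensions

### 4.1 Inventory Bounds

Arbitrary time-varying bounds on $s_t$ translate into bounds $L_t\le X_t\le U_t$. Since $X_t$ is nondecreasing, we may replace $L_t$ by $\max_{\tau\le t}L_\tau$ and $U_t$ by $\min_{\tau\ge t}U_\tau$. Both new sequences are nondecreasing. Setting $H_t=+\infty$ outside $[L_t,U_t]$ therefore preserves property *(M)*, with $r+2$ sequences. The count of cells used no other property of the breakpoints.

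**Theorem 3** *The bound of Theorem 2 remains valid when arbitrary time-varying inventory bounds are added.*

### 4.2 Concave Production Costs

Suppose that each $p_t$ is finite and concave on $\{0,\dots,c_t\}$, as it is for a set-up cost plus a linear cost. Then so is each $\varphi_t$. In *(CP)*, let $K_w$ be the function (3) for the periods of capacity $w\ge1$. Periods of capacity zero only add a constant.

By concavity, $K_w$ is attained by a plan with at most one quantity strictly between $0$ and $w$. Fix $0\le x<w$. Then $K_w(jw+x)$ is the value of a transportation problem: $j$ periods are assigned the quantity $w$, one is assigned $x$ if $x>0$, and the others are assigned $0$. This linear program has integer optima, and its value is convex in the right-hand side. Hence $K_w$ is convex on every residue class modulo $w$.

Convolving with $K_w$ therefore takes one matrix search of size $O(mc/w)$ for each of the $w^2$ pairs of residues of $a$ and $X$. Doing this successively for $w=1,\dots,c$ takes $O(mc^3)$ time. Tabulating all the $K_w$ takes $O(mc^3\log 2m)$ time.

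**Theorem 4** *If, in addition, the production costs are concave up to capacity, the running time in Theorems 2 and 3 is $O(nrc^3\log^2n)$.*

### 4.3 Time-varying Breakpoints

Now let each $h_t$ have its own breakpoints, with at most $nr$ in total, where $1\le r=O(nc)$. The algorithm is unchanged.

Each breakpoint makes at most two cells of a given length irregular. Moreover, there are only $2(n/m)^2$ cells of length $m$. Summing over powers of two, and splitting the sum at $m=\sqrt{n/r}$, we obtain

$$\sum_m m\cdot\min\{nr,(n/m)^2\}=O(n^{3/2}r^{1/2}).$$

**Theorem 5** *With arbitrary piecewise linear holding costs having at most $r$ breakpoints per period on average, (CELS) can be solved in $O(n^{3/2}r^{1/2}c^4\log n)$ time.*

### 4.4 Start-up Costs

In this extension, each period has a binary set-up decision, and production requires a set-up. A start-up cost is paid when a set-up follows a period without one. We add the current set-up decision to the state.

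The function $K$ is now replaced by four functions, one for each pair of set-up states at the two ends of the stage. Theorem 1 does not apply to them. Suppose, however, that the (min,+)-convolution of two real sequences of length $\ell$ can be computed in $O(\ell^\rho)$ time, where $1<\rho\le2$. Halving the stage recursively gives the four functions in $O((mc)^\rho)$ time, and four more convolutions replace (2). Single periods are handled by convolution as well. A cell therefore costs $O((mc)^\rho\log n)$.

With $r$ common breakpoints, the number of processed cells of length $m$ is

$$O\big(\min\{rn/m,(n/m)^2\}\big)=O\big(r^{2-\rho}(n/m)^\rho\big).$$

**Theorem 6** *Given such a convolution algorithm, the basic model with start-up costs can be solved in $O(r^{2-\rho}(nc)^\rho\log^2n)$ time.*

Alman and Vassilevska Williams (2026) compute real $\ell\times\ell$ (min,+)-products in expected time $O(\ell^{2.998})$. Bremner *et al.* (2014) reduce a convolution of length $\ell$ to $O(\sqrt\ell)$ products of order $\sqrt\ell$. Thus Theorem 6 holds with $\rho=1.999$ in expected time.

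## 5 Lower Bounds

We now examine the factor $nr$ and the three restrictions in Theorem 2: small capacities, common breakpoints and the absence of start-up costs. The Strong Exponential Time Hypothesis (SETH) states that there is no $\varepsilon>0$ such that $k$-SAT on $v$ variables can be solved in $O(2^{(1-\varepsilon)v})$ time for every $k$. Auxiliary notation is local to each subsection.

### 5.1 The Number of Breakpoints

Time-varying holding costs take $\Omega(nr)$ time to read. The same product is needed, conditionally, even when the input has size $O(n+r)$.

**Theorem 7** *Assume SETH, and let $0<\gamma\le1$ and $\varepsilon>0$. Instances with $r\le n^\gamma$ cannot be solved in $O(n^{1+\gamma-\varepsilon})$ time. This holds even if all capacities and demands are $0$ or $1$, production costs are linear, and all periods have the same holding cost function.*

**Proof.** Williams (2005) showed that, under SETH, no algorithm decides in $N^{2-\varepsilon}\delta^{O(1)}$ time whether two sets of $N$ vectors in $\{0,1\}^\delta$ contain an orthogonal pair. Split the first set into groups of $L=\lceil N^\gamma\rceil$ vectors. It suffices to encode the comparison of one group $a^0,\dots,a^{L-1}$ with the second set $B$, using $n=N\delta^{O(1)}$ periods. By appending its complement to each $a^i$, and zeros to each $b\in B$, we may assume that all $a^i$ have equally many ones.

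Let $P=2\delta+2$. For $0\le i<L$ and $1\le k\le\delta$, put

$$h(iP)=0,\quad h(iP+1)=1,\quad h(iP+2k)=2+3a^i_k,\quad h(iP+2k+1)=2.$$

Put $h(LP)=0$, and $h=+\infty$ outside $[0,LP]$. The sum $E=\sum_{u=0}^{P-1}h(iP+u)$ does not depend on $i$, and $E=O(\delta)$. Let $\lambda=2E$.

A period with $(c_t,d_t)=(0,0)$ is a *wait*, and one with $(0,1)$ is a *fall*. The pairs $(1,0)$ and $(1,1)$ give an *optional rise* and an *optional fall*. A *rise* is an optional rise in which production is compulsory. For each $b\in B$ we create the following round, without production costs.

1. One optional rise, ending at some inventory $s$, followed by $3\lambda$ waits.
2. $P-1$ rises, with $\lambda$ waits inserted after rise number $2k$ whenever $b_k=1$.
3. One wait, $P-1$ falls, and one optional fall.

Apart from its last period, whose cost is nonnegative, the round costs

$$2\sum_{u=0}^{P-1}h(s+u)+\lambda\Big(3h(s)+\sum_{k:\,b_k=1}h(s+2k)\Big).$$

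Feasibility forces $s\le(L-1)P+1$. Let $|b|$ be the number of ones of $b$, and put $T_b=2E+\lambda(3+2|b|)$. There are three cases.

- If $s=iP+1$, the cost is $T_b$.
- If $s=iP$, the cost is $T_b+3\lambda(\langle a^i,b\rangle-1)$.
- Otherwise $h(s)\ge2$. The levels $s+2k$ have equal parity and are distinct modulo $P$, so at most one of them has $h<2$. The cost is then at least $\lambda(4+2|b|)=T_b$.

Before the rounds, insert $LP$ optional rises. After the rounds, insert $LP$ optional falls. In these two phases, give a reward of $E/P$ for each actual rise or fall. Up to a constant, this is a linear production cost. A phase that connects level $0$ with level $s$ visits all levels in between, so it costs at least $\lfloor s/P\rfloor E-sE/P\ge-E$. If $s=iP$, it can be carried out at cost $0$.

If there is no orthogonal pair, every plan therefore costs at least $\sum_bT_b-2E$. If $\langle a^i,b^*\rangle=0$, start and end every round at $iP$. Use $s=iP$ for $b^*$ and $s=iP+1$ for all other rounds. This plan costs $\sum_bT_b-6E$. Thus the optimal cost decides the question.

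Compulsory production can be enforced by a sufficiently large reward per unit. Adding one constant to all unit costs then makes them nonnegative, and changes every plan's cost equally. The instance has $O(N\delta^2)$ periods and $r=O(L\delta)$ breakpoints. Initial waits ensure $r\le n^\gamma$ while keeping $n=N\delta^{O(1)}$. $\square$

For $\gamma=1$, this shows that general holding costs require essentially quadratic time under SETH, even at unit capacity.

### 5.2 Large Capacities

The $O(nD)$ bound of Shaw and Wagelmans for fixed-charge production costs does not involve $c$. In terms of $n$ and $D$ alone, it cannot be improved polynomially under SETH.

**Theorem 8** *Assume SETH, and let $\gamma,\varepsilon>0$. Instances with $c\le D\le n^\gamma$ cannot be solved in $O(n^{1+\gamma-\varepsilon})$ time. This holds even without backlogging, with set-up costs as the only production costs, and with concave holding costs sharing two breakpoints.*

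**Proof.** We use the Direct-OR theorem of Abboud *et al.* (2022). Consider $N$ Subset Sum instances, each with $O(\log N)$ numbers and a target $T_i=O(N^\gamma)$. Under SETH, one cannot decide in $O(N^{1+\gamma-\varepsilon})$ time whether at least one of them is solvable.

Delete the numbers that exceed their target. Choose an even $T=O(N^\gamma\log N)$ that exceeds every target and the sum of the numbers of every instance. Add the number $T-T_i$ to instance $i$. That instance was solvable exactly if it now has a subset with sum $T$.

List the instances one after another. For each number $z$, create a period with capacity $z$, set-up cost $z$ and no holding cost. After each instance, insert a period with capacity $0$ and holding cost $\min\{s,T-s\}$. A final period, with no capacity or cost, has the only demand, namely $T$.

Every plan costs at least $T$. Equality holds exactly if each period produces nothing or its capacity, and the inventory after each instance is $0$ or $T$. This means that a single instance supplies a subset with sum $T$. After padding with idle periods to ensure $D\le n^\gamma$, we have $n=N\log^{O(1)}N$. $\square$

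### 5.3 Time-varying Breakpoints

The Negative Triangle problem of order $v$ asks whether three $v\times v$ matrices have indices $i,j,k$ with $A_{ik}+B_{kj}+C_{ij}<0$.

**Theorem 9** *Suppose that (CELS) with $c=1$, linear production costs and $O(n)$ time-varying breakpoints in total can be solved in $O(n^\gamma)$ time, where $\gamma\ge1$. Then Negative Triangle can be solved in $O(v^{9\gamma/4})$ time.*

**Proof.** By padding, let $v$ be a fourth power, and put $m=v^{3/4}$. Splitting each index range into parts of size $m$ gives $(v/m)^3=m$ subproblems of order $m$. Let $M$ exceed four times the largest absolute entry, and put $\Lambda=m^2+1$.

All demand occurs at the end. Production periods have capacity $1$ and no holding cost. *Check* periods have capacity $0$ and carry the holding costs. Begin with $m\Lambda$ production periods of zero cost, followed by a check that allows only the levels $i\Lambda$, $1\le i\le m$.

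The periods for subproblem $\ell=0,\dots,m-1$ start at a level $i\Lambda+\ell m^2$. Let $u$ be the amount produced since then. As long as $u\le m^2$, the inventory determines both $i$ and $u$. Write $A,B,C$ for the matrices of this subproblem.

For each $k=1,\dots,m$, create $m$ production periods with unit costs $B_{kj}+Mj$, $j=1,\dots,m$. Put a check of cost $-A_{ik}u$ before them and a check of cost $A_{ik}u$ after them. Each of these checks has $O(m)$ breakpoints. The effective price of unit $(k,j)$ is $A_{ik}+B_{kj}+Mj$.

After all $k$, add a check with $O(m^2)$ breakpoints. It allows $u=0$ at no cost. It allows $u=(j-1)m+1$, for $1\le j\le m$, at cost

$$C_{ij}-Mj-\sum_{j'<j}\sum_k(A_{ik}+B_{kj'}+Mj').$$

All other values are forbidden. By the choice of $M$, the cheapest $(j-1)m+1$ units are all the units $(k,j')$ with $j'<j$, together with the cheapest unit $(k,j)$. The best total for this subproblem is therefore

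$$\min\Big\{0,\ \min_{j,k}(A_{ik}+B_{kj}+C_{ij})\Big\}.$$

Finish the subproblem with $m^2$ production periods of zero cost and a check that allows only the levels $i'\Lambda+(\ell+1)m^2$. Of these, exactly the one with $i'=i$ is reachable. After the last subproblem, add $m\Lambda$ production periods of zero cost and the demand $m\Lambda+m^3$.

The optimal cost is negative exactly if there is a negative triangle. The instance has $O(m^3)=O(v^{9/4})$ periods and breakpoints. It can be built within the same time using row and prefix sums. $\square$

Any exponent $\gamma<4/3$ would thus give a truly subcubic algorithm for Negative Triangle. The first such algorithm is due to Alman and Vassilevska Williams (2026), and its exponent is just below $3$. A nearly linear bound in Theorem 5 would give the exponent $9/4$.

### 5.4 Start-up Costs

**Theorem 10** *Given sequences $f,g,e$ on $\{0,\dots,N\}$, deciding whether $f_i+g_j\ge e_{i+j}$ for all $i+j\le N$ reduces in linear time to lot sizing with set-up and start-up costs, $O(N)$ periods, unit capacities and zero holding costs.*

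**Proof.** Put $g'_k=-e_{N-k}$. The question is whether $\min\{f_i+g_j+g'_k\mid i+j+k=N\}\ge0$.

Create three groups of $N$ periods, separated by periods with prohibitive set-up costs. A start-up is free in the first period of each group and prohibitively expensive elsewhere. The set-ups in each group then form a prefix of that group.

Period $i$ of the first group has set-up cost $M+f_i-f_{i-1}$. The other groups use $g$ and $g'$ in the same way, and $M$ makes all these costs positive. The only demand is $N$, in the last period. An optimal plan has exactly $N$ set-ups. Its cost is the above minimum plus $NM-f_0-g_0-g'_0$. $\square$

Cygan *et al.* (2019) show that this decision problem is equivalent to (min,+)-convolution under subquadratic reductions. No nearly linear algorithm is known for it, and extending Theorem 2 to start-up costs would provide one.

## 6 Conclusion

For bounded integer capacities and no start-up costs, lot sizing with arbitrary production costs and piecewise linear holding costs on common breakpoints can be solved in time nearly linear in the input size. No convexity is needed. Under SETH, the dependence on the horizon and on the number of breakpoints cannot be improved polynomially.

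Two gaps remain. For time-varying breakpoints, our algorithm has exponent $3/2$ in $n$, whereas the reduction of Theorem 9 gives a barrier only at $4/3$. For common breakpoints, our bound contains $c^4$, whereas Theorem 8 forces only an essentially linear dependence on $c$ in a bound that is nearly linear in $n$. We have not tested the algorithm computationally, and we expect the method of Shaw and Wagelmans to remain preferable for short horizons or large capacities.
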